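\documentclass[12pt,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=red]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{setting}[lemma]{Setting}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bfN}{\mathbf{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title[The threshold for DNN approximations of McKean--Vlasov SDEs]
{The exact threshold at which rectified deep neural networks overcome the
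curse of dimensionality for McKean--Vlasov stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider McKean--Vlasov SDEs in $\R^d$ with additive noise whose
interaction kernel has a concave modulus $\omega_d$, which need not vanish at
zero. We prove that rectified deep neural networks overcome the curse of
dimensionality for all such equations with approximable data if and only if
$\omega_d((\ln d)^{-1/2})=O((\ln d)^{1/2})$. The positive result allows
discontinuous data and holds in the supremum norm in space and time. The
negative result holds for a fixed $L^1$-accuracy and for networks with
arbitrary depth and weights.
\end{abstract}
\maketitle

\section{Introduction}

A McKean--Vlasov stochastic differential equation (SDE) describes one particle
in an infinite population of interacting particles, see \cite{McK,Szn}. For a
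kernel $\mu\colon\R^d\times\R^d\to\R^d$ and a standard Brownian motion $W$ in
$\R^d$ the equation reads
\begin{equation}\label{MV}
X^x_t=x+\int_0^t\!\int_{\R^d}\mu(X^x_s,y)\,m^x_s(dy)\,ds+W_t,\qquad t\in[0,T],
\end{equation}
where $m^x_s$ is the law of $X^x_s$. Given $f\colon\R^d\to\R$, we want to
approximate
\begin{equation}\label{u}
u(t,x)=\E[f(X^x_t)]
\end{equation}
by a deep neural network (DNN). One says that DNNs overcome the curse of
dimensionality if the accuracy $\epsilon$ can be reached with a number of
parameters that is polynomial in $d$ and $1/\epsilon$. Our question is which
kernels allow this.

Hutzenthaler, Kruse, and Nguyen \cite{HKN} showed that multilevel Picard
approximations solve \eqref{MV} at polynomial cost for Lipschitz kernels.
Building on this, Neufeld and Nguyen \cite[Theorem~1.2]{NN} proved that
rectified DNNs of polynomial size approximate $u(T,\cdot)$ in $L^2([0,1]^d)$.
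They assume that $\mu$ and $f$ are approximated pointwise by DNNs whose
Lipschitz constants are bounded independently of the dimension and the
accuracy. The multilevel Picard method has since been extended to nonconstant
diffusion \cite{NNS1} and to jumps \cite{NNS2}, again under dimension-free
Lipschitz conditions. As far as we know, \cite{NN} is still the strongest
result on the size of DNNs for \eqref{MV}. For equations without interaction,
uniform DNN estimates can be found in \cite{GGJKS} and space-time estimates in
\cite{AJKP}.

In this paper we replace the Lipschitz hypothesis of \cite{NN} by a condition
on the modulus of the kernel which is both sufficient and necessary. It
requires no continuity. We also weaken the sense in which the data have to be
approximated, and we strengthen the conclusion to a uniform bound in space and
time.

\subsection{Notations}
We write $\N=\{1,2,\ldots\}$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$
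for the Euclidean norm and scalar product. The law of $X$ is $\law(X)$. For
probability measures $\nu,\nu'$ we put
$\|\nu-\nu'\|_{\TV}=\sup_{|g|\le1}|\int g\,d(\nu-\nu')|$ and denote the
relative entropy by $\KL(\nu|\nu')$. Pinsker's inequality then reads
$\|\nu-\nu'\|_{\TV}^2\le2\KL(\nu|\nu')$. We abbreviate
$\mu(x,\nu)=\int\mu(x,y)\,\nu(dy)$. For a locally bounded Borel function $F$
on $\R^k$ and $\varepsilon>0$ we define the local average
\[
(S_\varepsilon F)(z)=\int_{[0,1]^k}F(z+\varepsilon v)\,dv .
\]
On functions of time and space, $S_\varepsilon$ acts in space only.

\subsection{A mathematical framework for DNNs}
We use the same networks and the same parameter count as \cite{NN}.

\begin{setting}[DNNs]
Let $\bfN$ be the set of all
$\Phi=((W_j,B_j))_{j=1}^{H+1}\in\prod_{j=1}^{H+1}(\R^{k_j\times k_{j-1}}\times\R^{k_j})$,
where $H,k_0,\ldots,k_{H+1}\in\N$. For such $\Phi$ let
$\calP(\Phi)=\sum_{j=1}^{H+1}k_j(k_{j-1}+1)$ and
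$(\calR(\Phi))(x_0)=W_{H+1}x_H+B_{H+1}$, where
$x_j=\max\{W_jx_{j-1}+B_j,0\}$ componentwise for $j=1,\ldots,H$.
\end{setting}

\begin{definition}\label{approx}
Let $c,d\in\N$. A Borel function $F\colon\R^k\to\R^l$ is called
$(c,d)$-approximable if for every $\varepsilon\in(0,1)$ there exists
$\Phi\in\bfN$ with $\calP(\Phi)\le cd^c\varepsilon^{-c}$ such that
$\hat F=\calR(\Phi)$ satisfies for all $z\in\R^k$ that
\[
\|F(z)\|+\|\hat F(z)\|\le cd^c(1+\|z\|)^c,\qquad
\|(S_\varepsilon(\hat F-F))(z)\|\le\varepsilon cd^c(1+\|z\|)^c .
\]
\end{definition}

Thus only the averages of $\hat F$ and $F$ over cubes of side $\varepsilon$
have to be close. After enlarging $c$, this follows from the pointwise
assumptions of \cite{NN}. It also holds for discontinuous functions such as
$\one_{\{y_1\le x_1\}}$, where one replaces the jump by a ramp of width
$\varepsilon^2$.

\subsection{Main results}

\begin{theorem}[Upper bound]\label{upper}
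Let $T\in(0,\infty)$, $c\in\N$. Then there exists $\eta\in(0,\infty)$ with the
following property. Let $d\in\N$, $\lambda\in[1,\infty)$, $\kappa\in[0,1]$, let
$\mu\colon\R^d\times\R^d\to\R^d$ and $f\colon\R^d\to\R$ be
$(c,d)$-approximable, and assume for all $x,x',y,y'\in\R^d$ that
\begin{gather}
\|\mu(x,y)-\mu(x,y')\|\le\sqrt\lambda+\kappa\lambda\|y-y'\|,\label{H1}\\
\kappa\,\langle x-x',\mu(x,y)-\mu(x',y)\rangle
\le\|x-x'\|\bigl(\sqrt\lambda+\kappa\lambda\|x-x'\|\bigr),\label{H2}\\
\langle x,\mu(x,0)\rangle\le cd^c+\lambda\|x\|^2.\label{H3}
\end{gather}
Then we have the following two statements.
\begin{enumerate}[(i)]
\item For every $x\in\R^d$ equation \eqref{MV} has a unique continuous solution
which is adapted to $W$ and satisfies $\sup_{t\le T}\E\|X^x_t\|<\infty$. All
moments of $\sup_{t\le T}\|X^x_t\|$ are finite.
\item For every $\epsilon\in(0,1)$ there exists $\Psi\in\bfN$ with
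$\calP(\Psi)\le\eta\,(d\,e^{\lambda}/\epsilon)^\eta$ and
\[
\sup_{t\in[\epsilon T,T]}\ \sup_{x\in[-1/\epsilon,1/\epsilon]^d}
\bigl|(\calR(\Psi))(t,x)-u(t,x)\bigr|\le\epsilon .
\]
\end{enumerate}
\end{theorem}

The size is polynomial in $d$ and $1/\epsilon$ as soon as $\lambda=O(\ln d)$.
For $\kappa=1$ the theorem covers sums of a Lipschitz kernel and a bounded
measurable kernel. Since \eqref{H2} is one-sided, dissipative terms such as
$(-x_i^3)_{i\le d}$ may be added. For $\kappa=0$ the oscillation in $y$ is
bounded and \eqref{H2} is void. Times close to $0$ have to be excluded in (ii)
because $f$ may be discontinuous.

The exponential dependence on $\lambda$ cannot be avoided, even for bounded
Lipschitz kernels.

\begin{theorem}[Lower bound]\label{lower}
Let $T\in(0,\infty)$. Then there exist $c\in\N$ and $\gamma\in(0,1)$ with the
following property. For all $d\in\N$ and $\lambda\in[1,d]$ there are
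$(c,d)$-approximable functions $\mu\colon\R^{2d}\to\R^d$ and
$f\colon\R^d\to[-1,1]$ which satisfy \eqref{H3} and
\begin{equation}\label{bl}
\|\mu(z)-\mu(z')\|\le\min\bigl\{\sqrt\lambda,\ \lambda\|z-z'\|\bigr\},
\qquad z,z'\in\R^{2d},
\end{equation}
such that every $\Psi\in\bfN$ with
$\int_{[0,1]^d}|(\calR(\Psi))(x)-u(T,x)|\,dx\le\frac1{100}$ has
$\calP(\Psi)\ge\gamma e^{\gamma\lambda}$.
\end{theorem}

Together, the two theorems give the announced characterization.

\begin{corollary}[The threshold]\label{threshold}
Let $T\in(0,\infty)$ and let $\omega_d\colon(0,\infty)\to[0,\infty)$, $d\ge2$,
be nondecreasing and concave. Call a sequence $(\mu_d,f_d)_{d\ge2}$ admissible
if there is $c\in\N$ such that for every $d$ the functions $\mu_d$ and $f_d$
are $(c,d)$-approximable and
$\|\mu_d(z)-\mu_d(z')\|\le\omega_d(\|z-z'\|)$ for all $z\ne z'$ in $\R^{2d}$.
Let $u_d$ be the corresponding function \eqref{u}. Then the following
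statements are equivalent.
\begin{enumerate}[(i)]
\item We have
$\sup_{d\ge2}\,(\ln d)^{-1/2}\,\omega_d\bigl((\ln d)^{-1/2}\bigr)<\infty$.
\item For every admissible sequence there is $\eta$ such that for all $d\ge2$,
$\epsilon\in(0,1)$ some DNN with at most $\eta d^\eta\epsilon^{-\eta}$
parameters approximates $u_d$ to accuracy $\epsilon$ uniformly on
$[\epsilon T,T]\times[-1/\epsilon,1/\epsilon]^d$.
\item For every admissible sequence there is $\eta$ such that for all $d\ge2$
some DNN with at most $\eta d^\eta$ parameters approximates $u_d(T,\cdot)$ to
accuracy $\frac1{100}$ in $L^1([0,1]^d)$.
\end{enumerate}
\end{corollary}

For $\omega_d(r)=L_dr^\alpha$ with $\alpha\in[0,1]$, condition (i) becomes
\[
L_d=O\bigl((\ln d)^{(1+\alpha)/2}\bigr).
\]
The critical Lipschitz constant therefore has order $\ln d$, and the critical
oscillation of a measurable kernel has order $\sqrt{\ln d}$. The case of a
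constant $L_d$ and $\alpha=1$ contains \cite[Theorem~1.2]{NN}, as one sees by
fixing $t=T$ in the first layer.\footnote{We read the Lipschitz condition on
the kernel in \cite{NN} in the way it is used there, namely with
$\|x_1-x_2\|$ and $\|y_1-y_2\|$ on the right-hand side.}

The obstruction in Theorem~\ref{lower} is caused by the interaction. Indeed, a
kernel which is bounded by a polynomial in $d$ and does not depend on $y$
satisfies \eqref{H1}--\eqref{H3} with $\lambda=1$ and $\kappa=0$, whatever its
modulus is.

\subsection{Outline of the proofs and organization of the paper}
Section~\ref{s:pert} shows that perturbations of the drift are amplified by at
most $e^{O(\lambda)}$, independently of $d$, in a distance that controls the
total variation. We use Girsanov's theorem together with a weighted Pinsker
inequality. For McKean--Vlasov equations this combination appears in Lacker
\cite{Lac}, who treats Lipschitz and bounded kernels in one framework, and in
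Han \cite{Han}. Our well-posedness proof follows that line. To obtain the
correct dependence on $\lambda$, we apply the inequality on time intervals of
length $1/\lambda$ and verify its hypothesis by Gaussian isoperimetry. We also
show that a bounded drift may be replaced by its local average, by a heat
semigroup argument in the spirit of \cite{BJ}.

Section~\ref{s:dnn} collects facts on DNNs. Its main tool turns a random
network that is accurate at each fixed point into one network that is accurate
at all points. This is the derandomization by majority vote of
\cite{CKKLW,Juk}, applied to medians.

In Section~\ref{s:upper} we prove Theorem~\ref{upper}. As in \cite{GHJW,NN},
the network emulates a random numerical scheme. Ours is a particle scheme that
uses up a fresh block of particles in each time step. A related decoupling by
frozen samples is used in \cite{STT}.

Section~\ref{s:lower} proves Theorem~\ref{lower} and
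Corollary~\ref{threshold}. There an instability of Kuramoto type amplifies an
exponentially small part of the kernel to order one. That instabilities limit
mean-field approximations to logarithmic times is known from \cite{HN}, and
counting sign patterns is a standard way to bound DNN sizes from below, see
\cite{Yar}.

\section{Perturbation lemmas}\label{s:pert}

\begin{setting}\label{set}
Let $T,c,d,\lambda,\kappa,\mu,f$ satisfy the assumptions of
Theorem~\ref{upper} and let $A\in\N$ satisfy $A\ge\max\{4,cd^c,e^\lambda\}$.
Write $a\lesssim b$ if $a\le A^Cb$ for a constant $C$ which depends only on $c$
and $T$, and on $p$ in estimates of $p$-th moments. Let
$\rho(r)=\sqrt\lambda+\kappa\lambda r$, and let $\calG$ be the set of Borel
functions $g\colon\R^d\to\R$ with $|g(z)-g(z')|\le\rho(\|z-z'\|)$ for all
$z,z'$. For probability measures with finite first moments let
\[
\calW(\nu,\nu')=\sup_{g\in\calG}\Bigl|\int g\,d(\nu-\nu')\Bigr| .
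\]
\end{setting}

We assume Setting~\ref{set} throughout this section. Note that
$d,\lambda,e^{\lambda T}\lesssim1$. Condition \eqref{H1}, the fact that
$\rho\ge1$, and the Cauchy--Schwarz inequality give, respectively,
\begin{gather}
\|\mu(z,\nu)-\mu(z,\nu')\|\le\calW(\nu,\nu'),\qquad
\|\nu-\nu'\|_{\TV}\le2\calW(\nu,\nu'),\label{W1}\\
\Bigl|\int g\,d(\nu-\nu')\Bigr|^2\le\|\nu-\nu'\|_{\TV}\int g^2\,d(\nu+\nu').
\label{W2}
\end{gather}

\subsection{Facts on SDEs without interaction}
For $K\ge1$ we call a locally bounded Borel function
$b\colon[0,T]\times\R^d\to\R^d$ a \emph{$K$-drift} if
$\langle z,b(t,z)\rangle\le K^2+4\lambda\|z\|^2$ for all $t,z$. A \emph{drift}
is a $K$-drift for some $K$. For bounded Borel $b$ the equation
$dX_t=b(t,X_t)\,dt+dW_t$ has a pathwise unique strong solution \cite{Ver}. By
localization, the same holds for every drift up to an explosion time. For
$p\ge2$ the generator maps $\|z\|^p$ to a function bounded above by
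$5p\lambda\|z\|^p+p(K^2+d+p)^{p/2}$. It\^o's formula and Gr\"onwall's
inequality therefore exclude explosion. They also show for $X_0=x$ and all
stopping times $\sigma\le T$ that
\begin{equation}\label{mom}
\E\|X_\sigma\|^p\lesssim(\|x\|+K)^p,\qquad\text{and so}\qquad
\P\Bigl(\max_{t\le T}\|X_t\|\ge r\Bigr)\lesssim\frac{(\|x\|+K)^p}{r^p}.
\end{equation}
The solution is a Markov process. We denote its transition operators by
$P^b_{s,t}$, and its law at time $t$ for $X_0=x$ by $m^{b,x}_t$.

Next, let $X$ and $Y$ be continuous solutions on $[s,t]$ of
$dX_v=\alpha(v,X)\,dv+dW_v$ and $dY_v=\beta(v,Y)\,dv+dW_v$ with the same
initial law. Here $\alpha,\beta$ are progressively measurable and bounded on
bounded sets of paths. For $r\in(0,\infty]$ let
$\sigma_r=t\wedge\inf\{v\ge s\colon\|X_v\|\ge r\}$ and
$I_r=\E\int_s^{\sigma_r}\|\alpha(v,X)-\beta(v,X)\|^2\,dv$. Then
\begin{equation}\label{gir}
\begin{gathered}
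\KL(\law(X)|\law(Y))\le\tfrac12I_\infty,\\
\|\law(X)-\law(Y)\|_{\TV}\le2\sqrt{I_r}+2\,\P\bigl(\max\nolimits_v\|X_v\|\ge r\bigr).
\end{gathered}
\end{equation}
Indeed, for finite $r$, stop both processes when their norm reaches $r$. By
Girsanov's theorem the stopped laws have relative entropy $I_r/2$. The first
bound follows as $r\to\infty$ by lower semicontinuity. The second follows from
Pinsker's inequality, applied once to the paths that do not reach norm $r$ and
once to the probability of reaching it.

\subsection{Stability, existence, and uniqueness}

\begin{lemma}[Perturbation lemma]\label{pert}
Let $b,b'$ be drifts and let $\Delta\colon[0,T]\to[0,\infty)$ be bounded and
Borel. Assume for all $t,z,z'$ that $\|b(t,z)-b'(t,z)\|\le\Delta(t)$ and
\begin{equation}\label{os}
\kappa\,\langle z-z',b(t,z)-b(t,z')\rangle\le\|z-z'\|\,\rho(\|z-z'\|).
\end{equation}
Then for all $x\in\R^d$, $t\in[0,T]$ we have
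\[
\calW\bigl(m^{b,x}_t,m^{b',x}_t\bigr)^2
\le160\,\lambda\int_0^te^{4\lambda(t-s)}\Delta(s)^2\,ds .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{pert}]
\emph{Step 1: a pathwise estimate.}
Consider two solutions on $[s,t]$ of the integral equation with drift $b$.
Suppose that they are driven by continuous paths $w$ and $w+h$, where $h$ is
absolutely continuous and $h(s)=0$. Their difference $D$ is absolutely
continuous, and $\frac d{dv}\|D_v\|=0$ almost everywhere on $\{D_v=0\}$. Hence
\eqref{os} gives
$\frac d{dv}\rho(\|D_v\|)\le\lambda\rho(\|D_v\|)+\lambda\|\dot h_v\|$ almost
everywhere, and therefore
\begin{equation}\label{path}
\rho(\|D_t\|)\le e^{\lambda(t-s)}
\Bigl(\rho(\|D_s\|)+\lambda\sqrt{t-s}\,\|\dot h\|_{L^2([s,t])}\Bigr).
\end{equation}
The choice $h=0$ shows that
\begin{equation}\label{inv}
e^{-\lambda(t-s)}P^b_{s,t}g\in\calG\qquad\text{for all }g\in\calG .
\end{equation}

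\emph{Step 2: short intervals.}
Let $0<t-s\le1/\lambda$, $g\in\calG$, and $z\in\R^d$. Let $X$ be the solution
with drift $b$ and $X_s=z$. On a Borel set $\Omega_0$ of full Wiener measure,
$X$ is a Borel function of the driving path $w$ and solves the integral
equation. Write $F(w)=g(X_t)$. By \eqref{path},
\[
|F(w+h)-F(w)|\le e\sqrt\lambda\,\bigl(1+\|\dot h\|_{L^2}\bigr)
\qquad\text{whenever }w,\,w+h\in\Omega_0 .
\]
Let $\mathsf N$ be a standard normal variable. Borell's inequality \cite{Bor}
states that if a Borel set $E$ has Wiener measure at least $\frac12$, then
$E+\{h\colon\|\dot h\|_{L^2}\le r\}$ has inner measure at least
$\P(\mathsf N\le r)$. Let $a$ be a median of $F$, and take
$E=\Omega_0\cap\{F\le a\}$ and $E=\Omega_0\cap\{F\ge a\}$. We obtain
\[
\P\bigl(|F-a|>e\sqrt\lambda(1+r)\bigr)\le\P(|\mathsf N|>r),\qquad r\ge0 .
\]
Thus $\varphi=|g-a|/(3e\sqrt\lambda)$ satisfies
\[
\E\,e^{\varphi(X_t)^2}\le\E\,e^{(2+2\mathsf N^2)/9}=e^{2/9}(5/9)^{-1/2}<e .
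\]
The weighted Pinsker inequality \cite[Theorem~2.1]{BV} states for measurable
$\varphi\ge0$ that
\[
\Bigl(\int\varphi\,d|\nu'-\nu|\Bigr)^2
\le2\Bigl(1+\ln\int e^{\varphi^2}d\nu\Bigr)\KL(\nu'|\nu).
\]
We apply it with $\nu=\law(X_t)$ and with the corresponding law $\nu'$ for the
drift $b'$. By \eqref{gir}, $\KL(\nu'|\nu)\le\frac12\int_s^t\Delta^2$. Hence
\begin{equation}\label{short}
\bigl|P^{b'}_{s,t}g(z)-P^b_{s,t}g(z)\bigr|^2
\le18e^2\lambda\int_s^t\Delta(v)^2\,dv .
\end{equation}

\emph{Step 3: telescoping.}
Let $s_j=\max\{t-j/\lambda,0\}$. Summing over those $j\ge0$ for which $s_j>0$,
we have
\[
P^{b'}_{0,t}g-P^b_{0,t}g
=\sum_jP^{b'}_{0,s_{j+1}}\bigl(P^{b'}_{s_{j+1},s_j}-P^b_{s_{j+1},s_j}\bigr)P^b_{s_j,t}g .
\]
By \eqref{inv} and \eqref{short}, the $j$-th term is bounded in absolute value
by $e^j(18e^2\lambda\int_{s_{j+1}}^{s_j}\Delta^2)^{1/2}$. Write
$e^j=e^{-j}e^{2j}$ and apply the Cauchy--Schwarz inequality. The claim follows
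because $e^{4j}\le e^{4\lambda(t-s)}$ for $s\le s_j$ and
$18e^2/(1-e^{-2})<160$.
\end{proof}

\begin{lemma}[Existence, uniqueness, and regularity]\label{wp}
Item (i) of Theorem~\ref{upper} holds. Moreover, for all $x\in[-A,A]^d$,
$p\ge2$, $v\in\R^d$, and $0<\tau\le s\le s'\le T$ we have
$\sup_{t\le T}\E\|X^x_t\|^p\lesssim1$ and
\begin{equation}\label{reg}
\bigl\|\law(X^x_s+v)-m^x_{s'}\bigr\|_{\TV}^2
\lesssim\tau+\frac{s'-s+\|v\|^2}{\tau}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{wp}]
Let $\mathcal B$ be the set of Borel functions $b$ which satisfy \eqref{os}
and $D(b):=\sup_{t,z}\|b(t,z)-\mu(z,0)\|<\infty$. By \eqref{H3}, every
$b\in\mathcal B$ satisfies
\begin{equation}\label{Kb}
\langle z,b(t,z)\rangle\le A+D(b)^2+2\lambda\|z\|^2
\end{equation}
and is thus a drift. Let $(q_t)$ be a measurable family of probability
measures with first moments at most $M$. By \eqref{H1} and \eqref{H2}, the
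function $b(t,z)=\mu(z,q_t)$ belongs to $\mathcal B$, and $D(b)\le\rho(M)$.

For fixed $x$ we can therefore define $\Gamma\colon\mathcal B\to\mathcal B$ by
$(\Gamma b)(t,z)=\mu(z,m^{b,x}_t)$. The set $\mathcal B$ is complete for the
metric $\sup_{t,z}e^{-322\lambda t}\|b(t,z)-b'(t,z)\|$. By \eqref{W1} and
Lemma~\ref{pert}, $\Gamma$ has Lipschitz constant at most
$(160/640)^{1/2}=\frac12$. Its fixed points correspond exactly to the solutions
of \eqref{MV} with bounded first moments. Banach's fixed point theorem and
\eqref{mom} prove item (i).

Now let $x\in[-A,A]^d$ and omit the superscript $x$. By \eqref{H1} and
\eqref{H3},
\[
\E\langle X_t,\mu(X_t,m_t)\rangle\le A+\lambda+3\lambda\,\E\|X_t\|^2 .
\]
It\^o's formula and Gr\"onwall's inequality give
$\sup_t\E\|X_t\|^2\lesssim1$. So $\mu(\cdot,m_t)$ is a $K$-drift with
$K\lesssim1$, and \eqref{mom} gives the moment bound. In particular,
$\sup_t\E\|\mu(X_t,m_t)\|^2\lesssim1$.

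To prove \eqref{reg}, compare $X$ on $[s-\tau,s']$ with
$Y_t=X_{s-\tau}+W_t-W_{s-\tau}$. Let $\tau'=\tau+s'-s$. By \eqref{gir},
$\|\law(X)-\law(Y)\|^2_{\TV}\lesssim\tau'$. Conditioning on $X_{s-\tau}$ and
using the relative entropy of two Gaussian laws, we get
\[
\|\law(Y_s+v)-\law(Y_{s'})\|_{\TV}^2
\le\frac{\|v\|^2}{\tau'}+d\Bigl(\frac\tau{\tau'}-1+\ln\frac{\tau'}\tau\Bigr)
\le\frac{\|v\|^2+d(s'-s)}\tau .
\]
The triangle inequality and $\tau\le T$ now yield \eqref{reg}.
\end{proof}

\subsection{Local averaging of the drift}
A measurable drift need not be close to its local average. The corresponding
laws are close nevertheless, with a constant that is polynomial in the size of
the drift.

\begin{lemma}\label{avg}
Let $B\ge1$, $\varepsilon>0$, and let $b\colon[0,T]\times\R^d\to\R^d$ be Borel
with $\|b\|\le B$. Then for all $x\in\R^d$, $t\in[0,T]$ we have
\[
\bigl\|m^{b,x}_t-m^{S_\varepsilon b,x}_t\bigr\|_{\TV}
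\le22(1+16T)B^3d^{1/4}\varepsilon^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{avg}]
Let $Q_\tau g(z)=\E g(z+W_\tau)$, where $g$ is Borel and $|g|\le1$.
Differentiating the Gaussian density shows that
$\|\nabla Q_\tau g\|\le\tau^{-1/2}$ and that $\nabla^2Q_\tau g$ has operator
norm at most $2/\tau$. A minimum of two bounds is at most their geometric
mean, so
\begin{equation}\label{heat}
\begin{aligned}
|Q_\tau g(z+v)-Q_\tau g(z)|&\le2\|v\|^{1/2}\tau^{-1/4},\\
\|\nabla Q_\tau g(z+v)-\nabla Q_\tau g(z)\|&\le2\|v\|^{1/2}\tau^{-3/4}.
\end{aligned}
\end{equation}
Let $X$ and $\tilde X$ be the solutions with drifts $b$ and
$\tilde b=S_\varepsilon b$ that start at $x$. It\^o's formula for smooth $g$
and a monotone class argument give
\begin{equation}\label{duh}
\E g(X_t)=Q_tg(x)+\int_0^t\E\langle\nabla Q_{t-s}g(X_s),b(s,X_s)\rangle\,ds,
\end{equation}
and likewise for $\tilde X$.

Let $\tau_0=1/(16B^2)$. For $0<s\le\tau_0$ we apply \eqref{duh} to
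$g(\cdot+v)-g$ and use \eqref{heat}. This gives
\begin{equation}\label{shift}
|\E g(X_s+v)-\E g(X_s)|\le\|v\|^{1/2}\bigl(2s^{-1/4}+8Bs^{1/4}\bigr)
\le4\|v\|^{1/2}s^{-1/4}.
\end{equation}
Let $0<s<t\le\tau_0$ and $V=\nabla Q_{t-s}g$. Omitting the time argument of
$b$, we have
\[
\langle V(z),b(z)-b(z+v)\rangle
=\langle V,b\rangle(z)-\langle V,b\rangle(z+v)
+\langle V(z+v)-V(z),b(z+v)\rangle .
\]
We put $z=X_s$, use \eqref{shift} and \eqref{heat}, and average over
$v\in[0,\varepsilon]^d$. The result is
\[
\bigl|\E\langle V,b-\tilde b\rangle(X_s)\bigr|
\le Bd^{1/4}\varepsilon^{1/2}\bigl(4s^{-1/4}(t-s)^{-1/2}+2(t-s)^{-3/4}\bigr).
\]
The integral of the last bracket over $s\in(0,t)$ is at most
$(4\pi+8)t^{1/4}\le11$. Now let
$D=\sup_{t\le\tau_0\wedge T}\|\law(X_t)-\law(\tilde X_t)\|_{\TV}$. Then
\[
\bigl|\E\langle V,\tilde b\rangle(X_s)-\E\langle V,\tilde b\rangle(\tilde X_s)\bigr|
\le BD(t-s)^{-1/2}.
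\]
Subtracting the two versions of \eqref{duh} therefore shows that
$D\le2B\sqrt{\tau_0}\,D+11Bd^{1/4}\varepsilon^{1/2}$. Hence
$D\le22Bd^{1/4}\varepsilon^{1/2}$.

This bound holds for every starting point and every starting time. Divide
$[0,t]$ into at most $1+16B^2T$ intervals of length at most $\tau_0$ and
telescope as in the proof of Lemma~\ref{pert}. Since transition operators do
not increase the supremum norm, the claim follows.
\end{proof}

\section{Deep neural networks}\label{s:dnn}

\subsection{Basic DNN calculus}
It is convenient to count neurons first. A \emph{circuit with $G$ gates}
computes $G$ numbers one after another. Each is the positive part of an affine
function of the input and of the previous numbers. The output is an affine
function of the input and all $G$ numbers.

Gate counts add under compositions and linear combinations. The maximum and the
minimum of $a$ and $b$ are computed with the single gate $(b-a)^+$. Hence the
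projection onto $[-R,R]^d$ needs $2d$ gates, and $M$ numbers can be sorted with
at most $M^2$ gates.

\begin{lemma}\label{circ}
For every $\Phi\in\bfN$ the function $\calR(\Phi)$ is a circuit with at most
$\calP(\Phi)$ gates. Every circuit $\R^k\to\R^l$ with at most $G\in\N$ gates
equals $\calR(\Phi)$ for some $\Phi\in\bfN$ with
$\calP(\Phi)\le(G+1)(2k+G+l)^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{circ}]
For the first claim take the hidden neurons as gates. For the second claim use
$G$ hidden layers. Layer $j$ stores the positive and negative parts of the
input and the first $j$ gates. These numbers are nonnegative, so they pass
unchanged through later activations.
\end{proof}

\subsection{Sign patterns and medians}

\begin{lemma}\label{count}
Let $d,G,M,P\in\N$.
\begin{enumerate}[(i)]
\item Let $\psi_1,\ldots,\psi_M\colon\R^d\to\R$ be circuits with at most $G$
gates each. As $(x,a)$ ranges over $\R^{d+1}$, the vector
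$(\one_{\{\psi_j(x)>a\}})_{j\le M}$ takes at most $2(eM2^{G+2})^{d+1}$ values.
\item Let $x_1,\ldots,x_M\in\R^d$. As $\Phi$ ranges over all DNNs with $d$
inputs, one output, and $\calP(\Phi)\le P$, the vector
$(\one_{\{(\calR(\Phi))(x_j)>0\}})_{j\le M}$ takes at most
$2^{P+1}(eMP2^{P+2})^P$ values.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{count}]
We follow the argument of \cite{GJ}. Warren's theorem implies that for $L$ real
polynomials $p_j$ of degree at most $D\ge1$ in $k$ variables, the vector
$(\one_{\{p_j>0\}})_{j\le L}$ takes at most $2(2eLD)^k$ values. For $k\le L$
see \cite[Theorem~8.3]{AB}; for $k>L$ the bound is trivial.

Consider a circuit with $G$ gates. Declare each of the first $i$ gates to be
either the identity or zero. This produces at most $2^i$ expressions for the
argument of gate $i+1$, or for the output if $i=G$. By induction over the
gates, the signs of these fewer than $2^{G+1}$ expressions determine whether
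the output is positive.

In (i) we apply this to $\psi_j(x)-a$, and all expressions are affine in
$(x,a)$. In (ii) we first fix the widths of the hidden layers. Their sum is at
most $P$, which leaves at most $2^P$ choices. The expressions are then
polynomials of degree at most $P$ in at most $P$ parameters.
\end{proof}

\begin{lemma}[From pointwise to uniform accuracy]\label{median}
Let $d,G\in\N$, $\epsilon>0$, $E\subseteq\R^d$, and $v\colon E\to\R$. Let
$(Z(x))_{x\in\R^d}$ be a real random field all of whose realizations are
circuits with at most $G$ gates. Assume for all $x\in E$ that
$\P(|Z(x)-v(x)|\ge\epsilon)\le\frac14$. Then there is a circuit $\psi$ with at
most $C(dG)^4$ gates and $\sup_E|\psi-v|\le\epsilon$, where $C$ is an absolute
constant.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{median}]
Let $Z_1,\ldots,Z_M$ be independent copies of $Z$ and let
\[
D=\sup_{(x,a)\in\R^{d+1}}
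\Bigl|\frac1M\sum_{j=1}^M\one_{\{Z_j(x)>a\}}-\P(Z(x)>a)\Bigr| .
\]
The supremum may be restricted to rational $(x,a)$. Indeed, circuits are
Lipschitz, so $\one_{\{Z(x_k)>a_k\}}\to\one_{\{Z(x)>a\}}$ whenever
$\|x_k-x\|\le k^{-2}$ and $1/k\le a_k-a\le2/k$.

The Vapnik--Chervonenkis inequality \cite[Theorem~12.5]{DGL} states that
$\P(D>\theta)\le8\mathsf Se^{-M\theta^2/32}$, where $\mathsf S$ is the maximal
number of patterns that the events induce on $M$ sample points. By
Lemma~\ref{count}(i),
\[
\P(D>\tfrac15)\le16(eM2^{G+2})^{d+1}e^{-M/800}.
\]
This is less than $1$ for some odd $M=O((dG)^2)$. Fix a realization with
$D\le\frac15$. For every $x\in E$, fewer than half of the numbers $Z_j(x)$
exceed $v(x)+\epsilon$, and more than half exceed $v(x)-\epsilon$. So their
median $\psi(x)$ is within $\epsilon$ of $v(x)$. It is computed with at most
$MG+M^2$ gates.
\end{proof}

\section{DNN approximations of the expectations}\label{s:upper}

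The following scheme has $n+1$ blocks of $N$ particles. Block $i$ supplies the
samples for time step $i$ and is then discarded. Small random shifts of the
arguments produce the local averages of Definition~\ref{approx}.

\begin{setting}\label{scheme}
Assume Setting~\ref{set}. Let $t\in[T/A,T]$, let $R\ge A$ be an integer, and put
\[
\delta=R^{-c-2},\quad r=R/\delta,\quad B=r^{2c+1},\quad
\varepsilon=B^{-8},\quad N=B^4,\quad n=B^{22},
\]
$h=t/n$, and $t_i=ih$. Let $\hat\mu,\hat f$ be the DNN functions which
Definition~\ref{approx} provides for this $\varepsilon$. Let $\Pi$ be the
projection onto $[-R,R]^d$. For $0\le k\le n$ and $1\le j\le N$ let $W^{k,j}$
be standard Brownian motions and let $U^{k,j},V^{k,j}$ be uniform on $[0,1]^d$,
all independent. For $x\in\R^d$ let $Y^{k,j}_0=x$ and, for $0\le i<k\le n$,
\begin{align*}
\beta_i(z)&=\frac1N\sum_{j=1}^N
\hat\mu\bigl(z+\varepsilon U^{i,j},\,\Pi(Y^{i,j}_i)+\varepsilon V^{i,j}\bigr),\\
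Y^{k,j}_{i+1}&=Y^{k,j}_i+h\beta_i(Y^{k,j}_i)+W^{k,j}_{t_{i+1}}-W^{k,j}_{t_i}.
\end{align*}
Finally, let
$Z(x)=\frac1N\sum_{j=1}^N\hat f(\Pi(Y^{n,j}_n)+\varepsilon V^{n,j})$.
\end{setting}

\begin{lemma}\label{err}
Assume Setting~\ref{scheme}. Then for all $x\in[-A,A]^d$ we have
$\E|Z(x)-u(t,x)|^2\lesssim R^{-2}$. The implied constant does not depend on
$R$, $t$, or $x$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{err}]
Fix $x$, write $m_s=m^x_s$, and work on the time interval $[0,t]$. The
parameters satisfy $B^{-1}\le\delta$ and $\varepsilon\sqrt d\,B\le1$. For
$y\in[-R,R+1]^d$ we have $\|y\|\le2R\sqrt d\le r$. Hence
\begin{equation}\label{Bb}
cd^c(1+\|(z,y)\|)^c\le A(2r+2)^c\le B
\qquad\text{if }\|z\|\le r+1,\ y\in[-R,R+1]^d .
\end{equation}
For a probability measure $\nu$ let $\calK\nu=\law(\Pi(Y)+\varepsilon V)$,
where $Y$ has law $\nu$ and $V$ is independent and uniform on $[0,1]^d$. The
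map $\Pi$ is $1$-Lipschitz, and $\calK\nu$ is supported in $[-R,R+1]^d$.
Therefore
\begin{equation}\label{K}
\calW(\calK\nu,\calK\nu')\le\calW(\nu,\nu'),\qquad
\calW(\calK\nu,\calK\nu')\lesssim R\,\|\nu-\nu'\|_{\TV}.
\end{equation}

Let $\calF_i$ be generated by all $W^{k,j},U^{k,j},V^{k,j}$ with $k<i$. The
fields $\beta_0,\ldots,\beta_{i-1}$ are $\calF_i$-measurable. For a fixed
realization of the fields, consider the Euler process
\begin{equation}\label{euler}
Y_0=x,\qquad dY_s=\beta_i(Y_{t_i})\,ds+dW_s\quad\text{on }[t_i,t_{i+1}),
\end{equation}
driven by a new Brownian motion, and let $\nu_i$ be the law of $Y_{t_i}$. The
random measure $\nu_i$ is $\calF_i$-measurable. Given $\calF_i$, the variables
$Y^{i,j}_i$, $j\le N$, are independent with law $\nu_i$, and they are
independent of $(U^{i,j},V^{i,j})_{j\le N}$.

For the same realization and $s\in[t_i,t_{i+1})$ define
\[
\bar b(s,z)=\mu(z,\calK\nu_i),\qquad
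b^\circ(s,z)=\bar b(s,z)\one_{\{\|z\|\le r+1\}},\qquad
\tilde b=S_\varepsilon b^\circ .
\]
Let $\bar m_s$, $m^\circ_s$, $\tilde m_s$ be the marginal laws of the solutions
with these drifts that start at $x$. By \eqref{Bb}, $b^\circ$ and $\tilde b$
are bounded by $B$. The function $\tilde b(t_i,\cdot)$ is $\calF_i$-measurable,
and by Girsanov's formula so is $\tilde m_{t_i}$.

\emph{Step 1: the sampling error.}
Let $\|z\|\le r$. Then
\begin{align*}
\E[\beta_i(z)\mid\calF_i]&=\int(S_\varepsilon\hat\mu)(z,\Pi(y))\,\nu_i(dy),\\
\tilde b(t_i,z)&=\int(S_\varepsilon\mu)(z,\Pi(y))\,\nu_i(dy).
\end{align*}
By Definition~\ref{approx} and \eqref{Bb}, these vectors differ by at most
$\varepsilon B$. The summands of $\beta_i(z)$ are conditionally independent and
bounded by $B$. Consequently,
\begin{equation}\label{J}
J:=\sum_{i<n}h\int_{\|z\|\le r}\|\beta_i(z)-\tilde b(t_i,z)\|^2\,\tilde m_{t_i}(dz)
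\end{equation}
satisfies $\E J\le TB^2(\varepsilon^2+N^{-1})\lesssim\delta^2$. Put
$\Theta=\sqrt J+\delta$, so that $\E\Theta^2\lesssim\delta^2$. In Steps 2--4 the
realization is fixed.

\emph{Step 2: we show that $\|\nu_i-\bar m_{t_i}\|_{\TV}\lesssim\Theta$ for all
$i\le n$.}
By \eqref{Kb}, both $\langle z,\bar b(s,z)\rangle$ and
$\langle z,b^\circ(s,z)\rangle$ are at most
$A+\rho(2R\sqrt d)^2+2\lambda\|z\|^2$. For $v\in[0,\varepsilon]^d$ we have
$\|v\|\le1$ and
\[
\langle z,b^\circ(s,z+v)\rangle\le\langle z+v,b^\circ(s,z+v)\rangle+1 .
\]
Hence $\bar b$, $b^\circ$, and $\tilde b$ are $K$-drifts with $K\lesssim R$. By
\eqref{mom}, each of the three solutions reaches norm $r$ with probability
$\lesssim R^2/r^2\le\delta$. Now \eqref{gir} with $I_r=0$ and Lemma~\ref{avg}
give
\[
\|\bar m_s-m^\circ_s\|_{\TV}\lesssim\delta,\qquad
\|m^\circ_s-\tilde m_s\|_{\TV}\lesssim B^3\varepsilon^{1/2}\le\delta .
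\]

It remains to compare the solution $\tilde X$ with drift $\tilde b$ to the
process \eqref{euler}. We use \eqref{gir} with $\tilde X$ as the first process,
so no moment bound for \eqref{euler} is needed. As a cube average of a function
bounded by $B$, the function $\tilde b(s,\cdot)$ has Lipschitz constant at most
$2B\sqrt d/\varepsilon$. On $[t_i,t_{i+1})$ it does not depend on $s$, and the
second moment of $\tilde X_s-\tilde X_{t_i}$ is at most $2B^2h^2+2dh$. With
\eqref{J} we obtain
\[
I_r\lesssim J+B^4\varepsilon^{-2}h\lesssim J+B^{-2}\le\Theta^2 .
\]
Thus $\|\tilde m_{t_i}-\nu_i\|_{\TV}\lesssim\Theta$, and the claim of Step 2
follows.

\emph{Step 3: the effect of $\calK$ on the exact law.}
Let $\tau=T\delta^4$, $i\le n$, and $s\in[t_i,t_{i+1}]\cap[0,t]$. Suppose first
that $t_i\ge\tau$. By Lemma~\ref{wp} with $p=2c+4$, the probability that
$X^x_{t_i}\notin[-R,R]^d$ is $\lesssim\delta^2$. Moreover,
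$h+d\varepsilon^2\lesssim\delta^8$. So \eqref{reg} shows that
\begin{equation}\label{Km}
\|\calK m_{t_i}-m_s\|_{\TV}\lesssim\delta^2\qquad\text{if }t_i\ge\tau .
\end{equation}
For every $i$ the $p$-th moments of $\calK m_{t_i}$ and $m_s$ are $\lesssim1$,
because $\|\Pi(y)\|\le\|y\|$. We apply \eqref{W2} to $g-g(0)$ for $g\in\calG$,
and to $f$. Since $t\ge T/A\ge\tau$, this and \eqref{Km} give
\begin{equation}\label{Km2}
\calW(\calK m_{t_i},m_s)\lesssim\delta+\one_{\{t_i<\tau\}},\qquad
\Bigl|\int f\,d(\calK m_t-m_t)\Bigr|\lesssim\delta .
\end{equation}

\emph{Step 4: the feedback through the law.}
Let $a_i=\calW(\bar m_{t_i},m_{t_i})$ and $s\in[t_i,t_{i+1})$. By \eqref{W1},
\eqref{K}, Step 2, and \eqref{Km2}, we have for all $z$ that
\begin{align*}
\|\bar b(s,z)-\mu(z,m_s)\|
&\le\calW(\calK\nu_i,\calK\bar m_{t_i})
+\calW(\calK\bar m_{t_i},\calK m_{t_i})+\calW(\calK m_{t_i},m_s)\\
&\le a_i+\gamma_i
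\end{align*}
with numbers $0\le\gamma_i\lesssim R\Theta+\one_{\{t_i<\tau\}}$. They satisfy
$h\sum_{i<n}\gamma_i^2\lesssim R^2\Theta^2+\tau+h\lesssim R^2\Theta^2$.
Lemma~\ref{pert} yields for all $k\le n$ that
\[
e^{-4\lambda t_k}a_k^2\le320\lambda h\sum_{i<k}e^{-4\lambda t_i}(a_i^2+\gamma_i^2).
\]
By the discrete Gr\"onwall inequality,
\[
a_n^2\le320\lambda e^{324\lambda T}h\sum_{i<n}\gamma_i^2\lesssim R^2\Theta^2 .
\]
Together with \eqref{W1} and Step 2, this shows that
$\|\nu_n-m_t\|_{\TV}\lesssim R\Theta$.

\emph{Step 5: the output.}
As in Step 1,
\[
\E\Bigl|Z(x)-\int f\,d(\calK\nu_n)\Bigr|^2\le B^2(\varepsilon^2+N^{-1})\lesssim\delta^2 .
\]
Since $|f|\lesssim R^c$ on $[-R,R+1]^d$, Step 4 gives
$|\int f\,d(\calK\nu_n-\calK m_t)|\lesssim R^{c+1}\Theta$. Adding the second
bound in \eqref{Km2}, we conclude that
$\E|Z(x)-u(t,x)|^2\lesssim R^{2c+2}\delta^2=R^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
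Item (i) is part of Lemma~\ref{wp}. For (ii) let
$A=\lceil\max\{4,cd^c,e^\lambda,1/\epsilon\}\rceil$ and $\theta=1/(4A)$. By
Lemma~\ref{circ}, it suffices to find a circuit with $\lesssim1$ gates whose
error on $[T/A,T]\times[-A,A]^d$ is at most $4\theta$.

First fix $t\in[T/A,T]$. By Lemma~\ref{err} we can choose $R=A^{C}$, with
$C\in\N$ depending only on $c$ and $T$, such that
$\E|Z(x)-u(t,x)|^2\le\theta^2/4$ for all $x\in[-A,A]^d$. Every realization of
$x\mapsto Z(x)$ is composed of affine maps, at most $n^2N^2$ copies of
$\hat\mu$, $N$ copies of $\hat f$, and $(n+1)N$ copies of $\Pi$. Each copy has
at most $2A\varepsilon^{-c}$ gates. So $Z$ is a circuit with $\lesssim1$ gates.
Chebyshev's inequality and Lemma~\ref{median} provide a circuit $\psi_t$ with
$\lesssim1$ gates and $|\psi_t-u(t,\cdot)|\le\theta$ on $[-A,A]^d$.

Next let $T/A\le s<s'\le T$ and $x\in[-A,A]^d$. By \eqref{W2} and by
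\eqref{reg} with $v=0$ and $\tau=\sqrt{T(s'-s)}/A$, there is $1\le L\lesssim1$
such that $|u(s,x)-u(s',x)|\le L|s-s'|^{1/8}$. With $\Lambda=L^8\theta^{-7}$
this implies
\[
|u(s,x)-u(s',x)|\le\theta+\Lambda|s-s'| .
\]
Choose $\lesssim1$ points $s_l\in[T/A,T]$ such that every point of this
interval is within $\theta/\Lambda$ of one of them. Put
\[
\psi(t,x)=\max_l\bigl(\psi_{s_l}(x)-\Lambda|t-s_l|\bigr).
\]
Each term is at most $u(t,x)+2\theta$, and the term with $s_l$ nearest to $t$
is at least $u(t,x)-4\theta$. Since $\psi$ is a circuit with $\lesssim1$ gates,
Theorem~\ref{upper} is proved.
\end{proof}

\section{The lower bound and the threshold}\label{s:lower}

In our example the interaction is almost switched off at first, so that one
Fourier mode of the law forgets its initial value. A tiny forcing term then
decides the sign of this mode. Later the interaction is switched on and the
mode grows to order one. The next lemma describes this mechanism.

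\begin{lemma}[Amplification]\label{amp}
Let $L>0$ and $10e^{-L/12}\le\zeta_0\le2^{-8}$. Let
$\theta\colon[0,L]\to[0,1]$ and $\zeta\colon[0,L]\to[\zeta_0,2^{-8}]$ be
continuous, with $\theta\le\frac1{16}$ on $[0,L/3]$ and
$\theta\ge\frac{15}{16}$ on $[2L/3,L]$. Let $s,p\in C^1([0,L],[-1,1])$ satisfy
\begin{equation}\label{ode}
\dot s=2(1+p)(\theta s+\zeta)-\tfrac12s,\qquad
|\dot p+2p|\le8|\theta s+\zeta| .
\end{equation}
Then $s(L)\ge\frac1{11}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{amp}]
The assumptions imply $L>90$. For $\tau\in[1,L/3]$ we have
$|p(\tau)|\le e^{-2}+4(2^{-4}+2^{-8})\le\frac12$. The equation for $s$ is
linear. On $[0,L/3]$ its coefficient $2(1+p)\theta-\frac12$ lies in
$[-\frac12,-\frac14]$. Its source term $2(1+p)\zeta$ is nonnegative everywhere
and at least $\zeta_0$ on $[L/3-1,L/3]$. Variation of constants gives
\[
s(L/3)\ge-e^{-L/12}+e^{-1/2}\zeta_0\ge5e^{-L/12}.
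\]
Hence $s>0$ and $\dot s\ge-s/2$ on $[L/3,L]$. It follows that
$s(2L/3)\ge5e^{-L/4}$ and that $s(\tau')\le e^{(\tau-\tau')/2}s(\tau)$ for
$L/3\le\tau'\le\tau$. For $\tau\ge2L/3$ we integrate the inequality for $p$
over $[L/3,\tau]$ and obtain
\[
|p(\tau)|\le e^{-2L/3}+2^{-6}+8s(\tau)\int_0^\infty e^{-3v/2}\,dv
\le\tfrac15+\tfrac{16}3s(\tau).
\]
Therefore $\dot s\ge\frac{15}8(1+p)s-\frac12s\ge(1-10s)s$ on $[2L/3,L]$. So
$w=1/s$ satisfies $\dot w\le10-w$ there, and
$w(L)\le10+\frac15e^{L/4-L/3}\le11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\gamma_0=T/(3072(3+20T))$, $\gamma=\gamma_0/4$, and
$n=\lfloor\gamma_0\lambda\rfloor$. If $n<8$, then
$\gamma e^{\gamma\lambda}\le1$ and we may take $\mu=0$, $f=0$. So let $n\ge8$.
Then $a=\sqrt\lambda/16\ge1$ and $n+2\le d$.

\emph{Step 1: a family of kernels.}
Let $v=6(1+4\sqrt T)/T$ and $\chi(r)=\min\{(r-vT/2)^+,1\}$. For $y\in\R^d$
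define the unit vector
\[
\phi(y)=\bigotimes_{i=3}^{n+2}\bigl(\cos(2\pi y_i),\sin(2\pi y_i)\bigr)\in\R^{2^n}.
\]
For $\xi\in\R^{2^n}$ with $\|\xi\|\le2^n$ let
$g_\xi=4^{-n}\langle\xi,\phi\rangle$, $f(x)=\sin(ax_1)$, and
\[
\mu(x,y)=\Bigl(4a\cos(ax_1)\bigl[\chi(y_2)\sin(ay_1)+g_\xi(y)\bigr],\ v,\ 0,\ldots,0\Bigr).
\]
The nonzero partial derivatives of $\phi$ are orthogonal and have norm $2\pi$.
Hence $|g_\xi|\le2^{-n}$ and $\|\nabla g_\xi\|\le1$. The first component
$\mu_1$ is therefore bounded by $8a$ and has Lipschitz constant at most
$(64+16+16+16)^{1/2}a^2\le\lambda$. This proves \eqref{bl}. Since
$\|\mu\|\le\sqrt d+v$, condition \eqref{H3} holds for large $c$. In particular,
Theorem~\ref{upper}(i) applies with $\kappa=0$. We write $u_\xi$ for the
function $u(T,\cdot)$ that belongs to $\xi$.

\emph{Step 2: approximability.}
Let $\varepsilon\in(0,1)$. If $\varepsilon\ge2^{-n}$, we drop $g_\xi$, which
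changes $\mu_1$ by at most $4a\varepsilon$. Otherwise we keep it, and then
$2^n<1/\varepsilon$. In both cases what remains of $\mu_1/(4a)$ is a linear
combination of at most $2/\varepsilon$ products, and the absolute values of the
coefficients sum to at most $2$. Each product has at most $n+1$ factors. Each
factor is a $7a$-Lipschitz function of one coordinate with values in $[-1,1]$.

We interpolate each factor piecewise linearly on
$[-1/\varepsilon,1/\varepsilon]$ and extend the interpolant by constants. This
achieves error $\varepsilon$ on that interval with $O(a\varepsilon^{-2})$
gates. Multiplication on $[-1,1]^2$ is approximated to error $\varepsilon$ with
$O(1/\varepsilon)$ gates: interpolate the squares in
$4rr'=(r+r')^2-(r-r')^2$ and project the resulting product onto $[-1,1]$. Each
product is then approximated to error $2(n+1)\varepsilon$.

Altogether we obtain a circuit with $O(d^2\varepsilon^{-3})$ gates which is
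bounded by $8a$ and differs from $\mu_1$ by $O(d^2\varepsilon)$ on
$[-1/\varepsilon,1/\varepsilon]^{2d}$. At a point $z$ outside this cube the
error is at most $16a\le16a\varepsilon\|z\|$. The function $f$ is a single
factor. By Lemma~\ref{circ}, $\mu$ and $f$ are $(c,d)$-approximable with $c$
depending only on $T$.

\emph{Step 3: the sign of $u_\xi$.}
Let $x\in[0,1]^d$ and denote the components of $X^x$ by $X^i$. Then
$X^2_t=x_2+vt+W^2_t$ and $X^i_t=x_i+W^i_t$ for $i\ge3$. Moreover,
\[
dX^1_t=4a\cos(aX^1_t)F(t)\,dt+dW^1_t
\]
with the deterministic continuous function
$F(t)=\E[\chi(X^2_t)\sin(aX^1_t)+g_\xi(X^x_t)]$. So $X^1$ is a function of
$W^1$ and is independent of $X^2$. We use the time variable $\tau=a^2t$, which
ranges over $[0,L]$ with $L=\lambda T/256$, and put
\begin{gather*}
s(\tau)=\E\sin(aX^1_t),\qquad p(\tau)=\E\cos(2aX^1_t),\qquad
\theta(\tau)=\E\chi(X^2_t),\\
\zeta(\tau)=\E g_\xi(X^x_t)=e^{-2\pi^2nt}g_\xi(x).
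\end{gather*}
Then $F=\theta s+\zeta$, and It\^o's formula gives
\[
\dot s=4F\,\E\cos^2(aX^1_t)-\tfrac12s,\qquad
\dot p=-8F\,\E[\sin(2aX^1_t)\cos(aX^1_t)]-2p .
\]
Since $2\,\E\cos^2(aX^1_t)=1+p$, this implies \eqref{ode}.

On the event $\{|W^2_t|\le4\sqrt T\}$ we have $\chi(X^2_t)=0$ if $t\le T/3$, and
$\chi(X^2_t)=1$ if $t\ge2T/3$. This event has probability at least
$\frac{15}{16}$, so $\theta$ is as required in Lemma~\ref{amp}. Let
$\zeta_0=8^{-n}e^{-2\pi^2nT}$. Then $\ln(10/\zeta_0)\le n(3+20T)\le L/12$. If
$\langle\xi,\phi(x)\rangle\ge2^{-n}$, then $\zeta$ takes values in
$[\zeta_0,2^{-8}]$ and Lemma~\ref{amp} applies. If
$\langle\xi,\phi(x)\rangle\le-2^{-n}$, it applies to $-s$ and $-\zeta$. As
$u_\xi(x)=s(L)$, we have shown that
\begin{equation}\label{sign}
\pm\langle\xi,\phi(x)\rangle\ge2^{-n}\quad\Longrightarrow\quad
\pm u_\xi(x)\ge\tfrac1{11}.
\end{equation}

\emph{Step 4: counting.}
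Let $P\in\N$. Suppose that for every $\xi$ with $\|\xi\|\le2^n$ some DNN with
at most $P$ parameters approximates $u_\xi$ to accuracy $\frac1{100}$ in
$L^1([0,1]^d)$. Note that then $P\ge d\ge n$.

Let $M=2^n$. For $x\in[0,1)^d$ and $\alpha\in\{0,1\}^n$ let $x^\alpha$ arise
from $x$ by adding $\alpha_i/4$ to $x_{i+2}$ modulo $1$, for $i=1,\ldots,n$.
Each map $x\mapsto x^\alpha$ preserves Lebesgue measure. For each $x$ the
vectors $\phi(x^\alpha)$ form an orthonormal basis of $\R^M$.

Let $\Sigma(x)\subseteq\{0,1\}^M$ be the set of vectors in
Lemma~\ref{count}(ii) for the points $x^\alpha$. Let $D(x,\xi)$ be the Hamming
distance, divided by $M$, from the vector
\[
\sigma(x,\xi)=\bigl(\one_{\{\langle\xi,\phi(x^\alpha)\rangle>0\}}\bigr)_\alpha
\]
to $\Sigma(x)$. The function $D$ is Borel, since the sets
$\{x\colon\sigma\in\Sigma(x)\}$ are semialgebraic. By \eqref{sign} and Markov's
inequality, we have for $\|\xi\|\le2^n$ that
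\[
\int_{[0,1)^d}D(x,\xi)\,dx
\le\frac{11}{100}+\int_{[0,1)^d}\one_{\{|\langle\xi,\phi(x)\rangle|<2^{-n}\}}\,dx .
\]

Now let $\xi$ be standard normal in $\R^M$. Each of the events
$\{\|\xi\|>2^n\}$ and $\{|\langle\xi,\phi(x)\rangle|<2^{-n}\}$ has probability
at most $2^{-n}$. Hence there is $x$ with
$\E D(x,\xi)\le\frac{11}{100}+2^{1-n}\le\frac18$. For this $x$ we have
$\P(D(x,\xi)\le\frac14)\ge\frac12$. By orthonormality, $\sigma(x,\xi)$ is
uniform on $\{0,1\}^M$. Hoeffding's inequality and a union bound give
$\P(D(x,\xi)\le\frac14)\le|\Sigma(x)|e^{-M/8}$. With Lemma~\ref{count}(ii) and
$P\ge n\ge8$ we conclude that
\[
2^n/8\le\ln(2|\Sigma(x)|)\le4P^2,\qquad\text{and so}\qquad P\ge2^{n/2}/6 .
\]
Consequently, for at least one $\xi$ with $\|\xi\|\le2^n$, every DNN of the
required accuracy has at least $2^{n/2}/6\ge\gamma e^{\gamma\lambda}$
parameters.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{threshold}]
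Let $\ell=\ln d$ and $C_d=\ell^{-1/2}\omega_d(\ell^{-1/2})$. The function
$\omega_d$ is nondecreasing, and $\omega_d(r)/r$ is nonincreasing by concavity.
Hence
\begin{equation}\label{om}
C_d\min\{\sqrt\ell,\ell r\}\le\omega_d(r)\le C_d(\sqrt\ell+\ell r),\qquad r>0 .
\end{equation}
Consider an admissible sequence with constant $c$, and let
$\lambda'=2\max\{1,C_d\}^2\ell\ge1$. By \eqref{om},
$\omega_d(r)\le\sqrt{\lambda'}+\lambda'r$. In particular,
\[
\langle x,\mu_d(x,0)\rangle\le\|x\|\bigl(cd^c+\sqrt{\lambda'}+\lambda'\|x\|\bigr)
\le c^2d^{2c}+2\lambda'\|x\|^2 .
\]
So Theorem~\ref{upper} applies with $\kappa=1$, $\lambda=2\lambda'$, and $2c^2$
in place of $c$. This shows that $u_d$ is always well defined. If (i) holds,
then $e^\lambda$ is bounded by a fixed power of $d$, and (ii) follows. Fixing
$t=T$ shows that (ii) implies (iii).

Finally, suppose that (i) fails. For every $d$ with $C_d\ge2$ take the data of
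Theorem~\ref{lower} with $\lambda_d=\min\{d,C_d\ln d\}$. For all other $d$ take
$\mu_d=0$, $f_d=0$. By \eqref{bl} and \eqref{om} this sequence is admissible.
Along a subsequence $\lambda_d/\ln d\to\infty$, so $\gamma e^{\gamma\lambda_d}$
is not bounded by any polynomial in $d$. Thus (iii) fails.
\end{proof}

\section{Conclusion}
For McKean--Vlasov SDEs with additive noise and approximable data, the value of
the modulus at the single scale $(\ln d)^{-1/2}$ decides whether DNNs overcome
the curse of dimensionality on the corresponding class of kernels. Continuity
plays no role in this criterion.

Several questions remain open. We have not optimized $\eta$, and for the
$L^2$-error under the assumptions of \cite{NN} we do not improve the explicit
exponent in \cite[Theorem~4.1]{NN}. The kernels in Theorem~\ref{lower} are
approximable at a polynomial rate, but our argument gives no lower bound for
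kernels that are exactly DNNs of polynomial size. We also do not treat
nonconstant diffusion coefficients or the forward-backward equations proposed
in \cite{NN}.

\end{document}
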